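\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{{\mathbb R}}
\def\Q{{\mathcal Q}}
\def\I{{\mathcal I}}
\def\CH{{\rm CH}}
\def\Las{{\rm Las}}
\def\Obox{\Omega^{\rm box}}
\def\Obnd{\Omega^{\rm bnd}}
\def\Oord{\Omega^{\rm ord}}
\def\Ocomb{\Omega^{\rm comb}}
\allowdisplaybreaks

\title{The circle packing problem: the strength of convexification techniques of every degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex relaxations for packing $n$ congruent circles in a square. Khajavirad computed the optimal values of several relaxations built from linear and quadratic monomials. We treat monomials of arbitrary degree. When each non-overlapping constraint is convexified exactly in degree $d$ and the usual symmetry-breaking constraints are combined, the bound on the squared minimum distance tends to exactly $\frac14(\lfloor d/2\rfloor+1)^{-2}$ as $n\to\infty$. The Lasserre relaxation of order $r$ has value $\Theta(1/n+1/r^2)$, uniformly in $n$ and $r$, with or without symmetry breaking. Hence order $\Theta(\sqrt n)$ is necessary and sufficient for a bounded relative gap. We further show that the relative gap tends to zero when $r/\sqrt n\to\infty$. Finally, we give asymptotic values for three quadratic relaxations left unsolved by Khajavirad.
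\end{abstract}

\section{Introduction}

Packing $n$ equal circles of largest radius in a square amounts, after rescaling, to spreading $n$ points $p_i=(x_i,y_i)$, $i\in[n]:=\{1,\dots,n\}$, over the unit square:
\begin{align}\label{CP}\tag{CP}
\max\quad&\gamma\\
{\rm s.t.}\quad& g_{ij}:=(x_j-x_i)^2+(y_j-y_i)^2\ge\gamma,\quad 1\le i<j\le n,\nonumber\\
&x,y\in[0,1]^n.\nonumber
\end{align}
We assume $n\ge2$ and denote the optimal value by $\gamma_n$. A square grid shows that $\gamma_n\ge 1/n$. By Oler's inequality~\cite{oler}, a square of side $\lambda$ contains at most
\begin{equation}\label{oler}
\tfrac{2}{\sqrt3}\lambda^2+2\lambda+1
\end{equation}
points with mutual distances at least one. Together with the hexagonal arrangement, this gives $\gamma_n\sim 2/(\sqrt3\,n)$.

The non-overlapping constraints $g_{ij}\ge\gamma$ remain a serious obstacle for global solvers (see~\cite{hl} for a recent computational study). Anstreicher~\cite{ans} conjectured formulas for several linear programming (LP) and semidefinite programming (SDP) bounds on $\gamma_n$. Khajavirad~\cite{kha} proved these formulas and obtained further ones for stronger multi-row LPs. All of these values exceed $1/6$ for every $n$, although $\gamma_n\to0$. All of the relaxations use monomials of degree at most two, so these results do not say what can be gained by lifting to higher degree. We are not aware of earlier estimates of this gain for Problem~\eqref{CP}. The bound of Cohn and Elkies~\cite{ce} and the hierarchies in~\cite{dlv,cs} are of a different kind: they are infinite-dimensional programs that bound the number or density of points at a prescribed distance.

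In this paper, we extend the analysis of~\cite{kha} to all degrees. In Section~\ref{sec:single}, we replace each non-overlapping constraint by its exact convex hull in the space of monomials of degree at most $d$. Already for $d=2$, this is at least as strong as every relaxation in~\cite{kha}. For the formulations with order constraints, we find the exact limit of the bound for every $d$. In Section~\ref{sec:multi}, we convexify several constraints at a time. In Section~\ref{sec:sdp}, we prove that the SDP relaxation of order $r$ overestimates $\gamma_n$ by a factor
\[
\Theta\big(1+n/r^2\big),
\]
and that this factor tends to one when $n\to\infty$ and $r/\sqrt n\to\infty$. In Section~\ref{sec:comp}, we show that the Reformulation Linearization Technique (RLT) needs degree $\Omega(n)$ to reach a bounded factor, and we return to the unsolved relaxations of~\cite{kha}.

\section{Single-row relaxations of arbitrary degree}\label{sec:single}

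\paragraph{The basic approach.}
Let $\Omega\subseteq[0,1]^{2n}$ be a polytope, and let ${\bf m}_d(x,y)$ be the vector of all monomials of degree at most $d$ in the $2n$ coordinates. Define
\begin{equation}\label{CH}\tag{CH}
\CH_d(\Omega):=\sup\Big\{\gamma:\ \bigcap_{i<j}{\rm conv}\big\{{\bf m}_d(x,y):(x,y)\in\Omega,\ g_{ij}\ge\gamma\big\}\ne\emptyset\Big\}.
\end{equation}
Equivalently, $\gamma$ is feasible if there is a linear functional $L$ on polynomials of degree at most $d$ which, for each $i<j$, is integration against a probability measure $\mu_{ij}$ on $\Omega\cap\{g_{ij}\ge\gamma\}$. The basic choice of domain is $\Obox_n:=[0,1]^{2n}$. We also use the three symmetry-breaking domains of~\cite{ans,kha}, each of which contains an optimal solution of Problem~\eqref{CP}.

\paragraph{Tighter variable bounds.}
Let $n_x=\lceil n/2\rceil$ and $n_y=\lceil n/4\rceil$. We obtain $\Obnd_n$ from $\Obox_n$ by requiring $x_i\le\frac12$ for $i\le n_x$ and $y_i\le\frac12$ for $i\le n_y$.

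\paragraph{Order constraints.}
We obtain $\Oord_n$ from $\Obox_n$ by requiring $x_1\le\dots\le x_n$.

\paragraph{Best single-row relaxations.}
We obtain $\Ocomb_n$ from $\Obnd_n$ by requiring $x_1\le\dots\le x_{n_y}$ and $x_{n_y+1}\le\dots\le x_n$.

\medskip
From now on, $\Omega_n$ stands for any of these four domains. We denote its variable upper bounds by $\bar x_i,\bar y_i\in\{\frac12,1\}$, and we denote by $\I$ the set of pairs $i<j$ for which it requires $x_i\le x_j$.

\begin{remark}
Problem~\eqref{CH} enforces every polynomial inequality of degree at most $d$ that follows from the domain and one non-overlapping constraint. Hence $\CH_1$ is at most the corresponding single-row LP bound of~\cite{kha}. Likewise, $\CH_2$ is at most the corresponding multi-row LP and SDP bounds, because their clique and semidefinite inequalities hold on the whole domain.
\end{remark}

We call a polynomial $K(s,t)=\sum_a\phi_a(s)\phi_a(t)$, with real $\phi_a$ of degree at most $k$, a \emph{PSD kernel of degree at most $k$}. Sums and products of PSD kernels are PSD kernels. As in Delsarte-type bounds~\cite{ce}, we seek a PSD kernel that is nonpositive away from the diagonal. Ours is a polynomial analogue of the function $\cos^2(\pi u/2)/(1-u^2)$, which solves Logan's extremal problem for bandlimited functions~\cite{logan}. For $m\ge0$, define
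\[
P_m(s):=\prod_{j=1}^m(s+m+1-2j),\qquad \xi_m:=P_m(s)P_m(t),\qquad \Delta:=1-(s-t)^2,
\]
\[
G_m:=\frac{\xi_{m+1}+(m(m+1)-st)\,\xi_m}{\Delta}.
\]
Comparing zeros gives
\begin{equation}\label{shift}
\begin{gathered}
P_{m+1}(s)=(s-m)P_m(s+1),\qquad P_{m+1}(s+1)=(s+m+1)P_m(s),\\
P_{m+2}(s)=\big(s^2-(m+1)^2\big)P_m(s).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:G}
We have $G_0=0$. For $m\ge1$, $G_m$ is a nonzero PSD kernel of degree at most $m-1$, and
\begin{equation}\label{ident}
\big(G_m+(m+1)\xi_m\big)^2-(s-t)^2G_m^2=\xi_{m+1}G_m+\xi_mG_{m+1}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim is immediate, so let $m\ge1$. By~\eqref{shift}, the numerator of $G_m$ vanishes when $t=s+1$, and by symmetry also when $t=s-1$. Thus $G_m$ is a polynomial of degree at most $m-1$ in each variable. At the zeros $z_j=2j-m-1$ of $P_m$ we have
\[
G_m(z_j,z_k)=\frac{c_jc_k}{1-4(j-k)^2}=\frac{c_jc_k}{2}\int_0^\pi\cos\big(2(j-k)\theta\big)\sin\theta\,d\theta,\qquad c_j:=P_{m+1}(z_j)\neq0.
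\]
This $m\times m$ matrix is positive definite. By Lagrange interpolation, $G_m$ is a nonzero PSD kernel.

Now put $A=m+1$ and $w=A^2-st$. Then $\Delta G_m=\xi_{m+1}+(w-A)\xi_m$, and~\eqref{shift} gives $\xi_{m+2}=(w^2-A^2+A^2\Delta)\xi_m$. Substituting in $\Delta G_{m+1}=\xi_{m+2}+(w+A)\xi_{m+1}$ yields $G_{m+1}=(w+A)G_m+A^2\xi_m$. Hence the right-hand side of~\eqref{ident} equals $G_m(\Delta G_m+2A\xi_m)+A^2\xi_m^2$, which is the left-hand side.
\end{proof}

\begin{lemma}\label{lem:K}
For every integer $N\ge2$, there is a nonzero PSD kernel $K$ of degree at most $N-1$ such that $K(s,t)\le0$ whenever $s,t\in[-\frac N2,\frac N2]$ and $|s-t|\ge1$.
\end{lemma}

\begin{proof}
By continuity, it suffices to consider $|s-t|>1$. Put $H=N/2$ and
\[
w:=H^2-st\ge\tfrac12(s-t)^2,\qquad V:=(H^2-s^2)(H^2-t^2)=w^2-H^2(s-t)^2\ge0 .
\]
We construct $K$ so that
\begin{equation}\label{amgm}
\Delta K=a\alpha+b\beta+2\omega,\qquad \alpha,\beta\ge0,\qquad V\alpha\beta=\omega^2,\qquad ab\ge V,\qquad a+b\ge0 .
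\end{equation}
These relations imply $a,b\ge0$ and $a\alpha+b\beta\ge2\sqrt{ab\alpha\beta}\ge2|\omega|$. Since $\Delta<0$, it follows that $K\le0$. We distinguish two cases.
\begin{itemize}
\item $N=2m$. Take $K=\xi_mG_m+\xi_{m+1}G_{m-1}$. By~\eqref{shift}, $\xi_{m+1}=V\xi_{m-1}$. Hence~\eqref{amgm} holds with
\[
a=w+m,\quad b=w-m,\quad \alpha=\xi_m^2,\quad\beta=V\xi_{m-1}^2,\quad\omega=V\xi_m\xi_{m-1},
\]
because $ab-V=m^2((s-t)^2-1)$ and $a+b=2w$.

\item $N=2m+1$. Write $f^\pm(s,t):=f(s\pm\frac12,t\pm\frac12)$ and take $K=\xi_{m+1}^-G_m^++\xi_{m+1}^+G_m^-$. By~\eqref{shift}, $\xi^-_{m+1}=(H-s)(H-t)\xi_m^+$ and $\xi^+_{m+1}=(H+s)(H+t)\xi_m^-$. Hence~\eqref{amgm} holds with
\begin{gather*}
a=w-\tfrac12(1+s+t),\qquad b=w-\tfrac12(1-s-t),\\
\alpha=(H-s)(H-t)(\xi_m^+)^2,\qquad \beta=(H+s)(H+t)(\xi_m^-)^2,\qquad\omega=V\xi_m^+\xi_m^-,
\end{gather*}
because $ab-V=m(m+1)((s-t)^2-1)$ and $a+b=2w-1$.
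\end{itemize}
In both cases, Lemma~\ref{lem:G} shows that $K$ is a nonzero PSD kernel of degree at most $N-1$.
\end{proof}

We can now evaluate the relaxations. For $d=1$, the limits below agree with those of Parts~(iii) and~(iv) of Proposition~1 in~\cite{kha}.

\begin{proposition}\label{prop:single}
Let $d\ge1$ and $N=\lfloor d/2\rfloor+1$.
\begin{itemize}
\item[(i)] For all $n$, we have $\CH_d(\Obox_n)\ge(\lfloor d/4\rfloor+1)^{-2}$ and $\CH_d(\Obnd_n)\ge\frac14(\lfloor d/4\rfloor+1)^{-2}$.
\item[(ii)] For all $n$, we have $\CH_d(\Oord_n)\ge \frac1{N^2}$. Moreover, $\lim_{n\to\infty}\CH_d(\Oord_n)=\frac1{N^2}$.
\item[(iii)] For all $n$, we have $\CH_d(\Ocomb_n)\ge \frac1{4N^2}$. Moreover, $\lim_{n\to\infty}\CH_d(\Ocomb_n)=\frac1{4N^2}$.
\end{itemize}
\end{proposition}

\begin{proof}
The lower bounds use a classical fact, which underlies Prouhet's construction~\cite{prouhet} and many degree lower bounds such as~\cite{grig}. Take independent fair bits, and condition on the sum of a fixed set of more than $d$ of them being odd. Then any $d$ bits are still independent and fair, so the expectations of polynomials of degree at most $d$ do not change.

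\medskip\noindent\textbf{Part~$(i)$.}
Let $N'=\lfloor d/4\rfloor+1$. Let each of the $2n$ coordinates be the average of its own $N'$ bits, and let $L$ be the expectation. To obtain $\mu_{ij}$, condition on the $4N'>d$ bits of $p_i$ and $p_j$ having odd sum. Then $p_i$ and $p_j$ are distinct points of a grid of spacing $1/N'$, so $g_{ij}\ge1/N'^2$. Halving all coordinates gives the bound for $\Obnd_n$.

\medskip\noindent\textbf{Part~$(ii)$.}
For the lower bound, let $x=0$ and let each $y_i$ be the average of its own $N$ bits. Conditioning on the $2N>d$ bits of $y_i$ and $y_j$ having odd sum gives $g_{ij}\ge1/N^2$.

For the upper bound, suppose that some $\gamma>1/N^2$ is feasible for infinitely many $n$, with functionals $L_n$. Put $k=\lfloor\sqrt n\rfloor$, and split $[k^2]$ into $k$ blocks of $k$ consecutive indices. The numbers $L_n(x_i)\in[0,1]$ are nondecreasing in $i$. Hence some block $B$ satisfies
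\begin{equation}\label{block}
L_n(x_j-x_i)\le 1/k\qquad\text{for all } i<j\text{ in }B.
\end{equation}
For bivariate polynomials $f$, define
\begin{equation}\label{avg}
\Lambda_n(f):=\frac1{k(k-1)}\sum_{i,j\in B,\ i\ne j}L_n\big(f(y_i,y_j)\big).
\end{equation}
If $\deg\phi\le N-1$, then expanding $L_n\big((\sum_{i\in B}\phi(y_i))^2\big)\ge0$ gives
\begin{equation}\label{almost}
\Lambda_n\big(\phi(s)\phi(t)\big)\ge-\frac{\max_{[0,1]}\phi^2}{k-1}.
\end{equation}
Set $\mu_{ji}=\mu_{ij}$. Average the distribution of $(s,t,z)=(y_i,y_j,|x_i-x_j|)$ under $\mu_{ij}$ over the pairs in~\eqref{avg}. The resulting measure is supported on $\{(s,t,z)\in[0,1]^3:(s-t)^2+z^2\ge\gamma\}$, and by~\eqref{block} the mean of $z$ is at most $1/k$. Passing to a weakly convergent subsequence, we obtain a probability measure $\nu$ on
\[
E:=\{(s,t)\in[0,1]^2:(s-t)^2\ge\gamma\}.
\]
By~\eqref{almost}, every PSD kernel of degree at most $N-1$ has nonnegative integral against $\nu$.

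If $N=1$, then $E$ is empty, a contradiction. If $N\ge2$, put $\lambda=\gamma^{-1/2}<N$, take $K$ from Lemma~\ref{lem:K}, and define
\[
\bar K(s,t):=\int_{-N/2}^{N/2-\lambda}K(\lambda s+c,\lambda t+c)\,dc .
\]
For each $c$ the integrand is a PSD kernel of degree at most $N-1$, so $\int\bar K\,d\nu\ge0$. On the other hand, fix $(s,t)\in E$. The integrand is nonpositive by Lemma~\ref{lem:K}. As a polynomial in $c$, it has a positive leading coefficient, since $K$ is a nonzero PSD kernel. In particular, it is not identically zero. Therefore $\bar K<0$ on $E$, a contradiction.

\medskip\noindent\textbf{Part~$(iii)$.}
Halving the construction of Part~$(ii)$ gives the lower bound. Keeping only the first $n_y$ points and doubling their coordinates gives $\CH_d(\Ocomb_n)\le\frac14\CH_d(\Oord_{n_y})$ for $n\ge5$. The limit now follows from Part~$(ii)$.
\end{proof}

\section{Multi-row relaxations of arbitrary degree}\label{sec:multi}

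We may strengthen Problem~\eqref{CH} by convexifying $k$ constraints jointly. For each set $F$ of at most $k$ pairs, we require that $L$ be represented by a probability measure on $\Omega\cap\{g_{ij}\ge\gamma,\ (i,j)\in F\}$. Denote the resulting bound by $\CH_{d,k}(\Omega)$.

\begin{proposition}\label{prop:multi}
For all $n\ge2$ and $d,k\ge1$, we have $\CH_{d,k}(\Omega_n)\ge\frac1{8k(d+1)^2}$.
\end{proposition}

\begin{proof}
Let $q=\lfloor\sqrt{2k}\rfloor+1$. Let $Z_i$ be the sum of $d+1$ digits, where all $n(d+1)$ digits are independent and uniform on $\{0,\dots,q-1\}$. Set $x_i=0$ and $y_i=Z_i/(2(q-1)(d+1))\in[0,\frac12]$, and let $L$ be the expectation.

A graph of chromatic number $\chi$ has at least $\binom\chi2$ edges. Hence the graph $([n],F)$ has a proper coloring $c$ by residues modulo $q$. Condition on $Z_i\equiv c(i)\pmod q$ for all $i$. Any $d$ digits remain independent and uniform, so the conditional distribution represents $L$. For $(i,j)\in F$ we now have $Z_i\ne Z_j$, and therefore $g_{ij}\ge(2(q-1)(d+1))^{-2}\ge1/(8k(d+1)^2)$.
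\end{proof}

\section{SDP relaxations of arbitrary order}\label{sec:sdp}

\paragraph{The basic approach.}
We apply Lasserre's hierarchy~\cite{las} to the quadratic constraints used in~\cite{kha}. For fixed $\gamma$, the \emph{generators} are
\begin{gather*}
g_{ij}-\gamma\quad(i<j),\qquad x_i(\bar x_i-x_i),\quad y_i(\bar y_i-y_i)\quad(i\in[n]),\\
x_i(x_j-x_i),\quad(\bar x_j-x_j)(x_j-x_i)\quad((i,j)\in\I).
\end{gather*}
Let $\Q_r(\gamma)$ consist of the polynomials $\sigma_0+\sum_g\sigma_gg$, where $g$ ranges over the generators, each $\sigma$ is a sum of squares (SOS), and each term has degree at most $2r$. Define
\begin{equation}\label{Las}\tag{Las}
\Las_r(\Omega_n):=\sup\big\{\gamma:\ \text{some linear functional $L$ has $L(1)=1$ and $L\ge0$ on }\Q_r(\gamma)\big\}.
\end{equation}
For fixed $\gamma$ this is an SDP feasibility problem, and decreasing $\gamma$ preserves feasibility. Remark~\ref{rem:lift} treats the variant in which $\gamma$ is lifted as well. For $r=1$, the four domains give Problems (SDP1), (SDP2), (SDPord) and (SDPcomb) of~\cite{kha}. We have
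\begin{equation}\label{chain}
\gamma_n\le\CH_{2r}(\Omega_n)\le\Las_r(\Omega_n)\le\Las_r(\Obox_n)\le2 .
\end{equation}
The first two inequalities follow from the definitions. The last two follow from the identities $z(1-z)=2z(\frac12-z)+z^2$ and $1-(z-z')^2=2z(1-z)+2z'(1-z')+(z+z'-1)^2$.

\paragraph{Univariate certificates.}
Write $f\preceq g$ if $g-f\in\Q_r(\gamma)$. Such a relation may be multiplied by an SOS polynomial, provided that the degrees in its certificate stay at most $2r$. We use the following classical representations (see~\cite[Section~1.21]{szego}), in which $\sigma_0,\sigma_1$ are SOS.
\begin{itemize}
\item A polynomial of degree at most $2k$ that is nonnegative on $[a,b]$ equals $\sigma_0+(z-a)(b-z)\sigma_1$, with both terms of degree at most $2k$.
\item A polynomial of degree at most $k$ that is nonnegative on $[0,\infty)$ equals $\sigma_0+z\sigma_1$, with both terms of degree at most $k$.
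\end{itemize}
In particular, let $f,\hat f,h,\hat h$ be univariate SOS polynomials of degree at most $2k\le r$, with $f\le \hat f$ and $h\le \hat h$ on $[0,1]$. Then for any two coordinates $z,z'$,
\begin{equation}\label{prod}
f(z)h(z')\preceq \hat f(z)h(z')\preceq \hat f(z)\hat h(z').
\end{equation}

\paragraph{Counting points in a cell.}
To bound $\Las_r$ from above, we cut the square into small cells and count the points of each cell by an SOS polynomial. We then certify that this count can barely exceed the capacity of the cell. The argument is in the spirit of the decomposition theorem of~\cite{kmn} for binary programs in which few variables can equal one. The counting polynomials come from a Jackson kernel, a tool used for SOS certificates on a box in~\cite{ls}.

\begin{lemma}\label{lem:psi}
There is a constant $c_0\ge1$ with the following property. For every integer $D\ge1$, there are a finite list of nodes $a\in[0,1]$ and SOS polynomials $\psi_a$ of degree at most $6D-2$ such that, for $z\in[0,1]$,
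\[
1-\frac1D\le\sum_a\psi_a(z)\le1,\qquad \sum_a(z-a)^4\psi_a(z)\le\Big(\frac{c_0}D\Big)^4 .
\]
\end{lemma}

\begin{proof}
We work on $[-\frac12,\frac12]$ and translate at the end. Let $J(\theta)$ be the multiple of $(\sin\frac{D\theta}2/\sin\frac\theta2)^6$ with integral one over $[-\pi,\pi]$. It is an even trigonometric polynomial of degree $3D-3$. The absolute value of the ratio of sines is at least $2D/\pi$ for $|\theta|\le1/D$, and at most $\min\{D,\pi/|\theta|\}$ for $|\theta|\le\pi$. Hence $\int_{-\pi}^\pi\theta^4J(\theta)\,d\theta=O(D^{-4})$.

Split $[0,\pi]$ into $D$ equal intervals. For each such interval $I$, let $a$ be the point of $[-\frac12,\frac12]$ closest to the cosine of the midpoint of $I$, and put
\[
\psi^0_a(\cos\theta):=\int_I\big(J(\theta-\alpha)+J(\theta+\alpha)\big)\,d\alpha .
\]
The $\psi_a^0$ are polynomials of degree at most $3D-3$. They are nonnegative on $[-1,1]$ and sum to one. If $z=\cos\theta\in[-\frac12,\frac12]$ and $\alpha\in I$, then $|z-a|\le{\rm dist}(\theta\pm\alpha,2\pi\mathbb Z)+\pi/D$ for either sign. Therefore $\sum_a(z-a)^4\psi^0_a(z)=O(D^{-4})$.

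Write $\psi_a^0=\sigma_0+(1-z^2)\sigma_1$, with both terms of degree at most $4D$, and set
\[
\psi_a:=\tfrac{D}{D+1}\big(\sigma_0+(1-z^2+z^{2D})\sigma_1\big).
\]
This polynomial is SOS, because $1-z^2+z^{2D}\ge0$ on $\R$. For $|z|\le\frac12$ we have $z^{2D}\sigma_1\le\frac43\,4^{-D}\psi_a^0\le\psi_a^0/D$. Thus $(1-\frac1D)\psi_a^0\le\psi_a\le\psi^0_a$ on this interval, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:count}
There is a constant $C_1$ with the following property. Let $0<\delta\le\varepsilon\le\frac12$ and $r\ge C_1\varepsilon^{-11/2}/\delta$. If $\gamma=\delta^2$ is feasible for Problem~\eqref{Las} on $\Obox_n$, then $n\delta^2\le\frac2{\sqrt3}(1+C_1\varepsilon)$.
\end{lemma}

\begin{proof}
\emph{Parameters.}
Partition $[0,1]$ into $q=\lceil\varepsilon/\delta\rceil$ consecutive intervals $I_1,\dots,I_q$ of length $\rho=1/q\in[\frac\delta{2\varepsilon},\frac\delta\varepsilon]$. The $q^2$ sets $W=I_k\times I_l$ are the \emph{cells}. Let $M$ be the largest number of points with mutual distances at least $(1-\varepsilon)\delta$ in a closed square of side $\rho$. By~\eqref{oler},
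\begin{equation}\label{cap}
M=O(\varepsilon^{-2}),\qquad q^2M\le\big(1+O(\varepsilon)\big)\frac2{\sqrt3\,\delta^2}.
\end{equation}
Set
\[
m:=M+\Big\lceil \frac{2M}\varepsilon\Big\rceil,\qquad D:=\Big\lceil \frac{c_0\sqrt{192m}}{\varepsilon\delta}\Big\rceil,\qquad\eta:=\frac{c_0}D .
\]
Then $\eta\le\rho/2$, $D\ge\max\{4,1/\varepsilon\}$ and $6Dm=O(\varepsilon^{-11/2}/\delta)$. Choose $C_1$ large enough that $r\ge6Dm$. Every certificate below has degree at most $12Dm$.

\medskip\noindent\emph{Counting polynomials.}
With $\psi_a$ from Lemma~\ref{lem:psi}, define the SOS polynomials
\[
f_k(z):=\sum_{a\in I_k}\psi_a(z),\qquad e_k(z):=\sum_{a\in I_k}(z-a)^2\psi_a(z),
\]
and put $f_0=f_{q+1}=0$. Let $z\in I_l$. The fourth moment bound gives
\[
f_{l-1}(z)+f_l(z)+f_{l+1}(z)\ge1-1/D-\eta^4/\rho^4\ge\tfrac12 .
\]
It also gives $e_k(z)\le\eta^2$ by the Cauchy--Schwarz inequality, and
\[
e_k(z)\le\frac{\eta^4}{(|k-l|-1)^2\rho^2}\le\frac{\eta^2}{4(|k-l|-1)^2}\qquad\text{if }|k-l|\ge2 .
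\]
Hence $\sum_l\sup_{I_l}e_k\le(3+\pi^2/12)\eta^2\le4\eta^2$, and on $[0,1]$ we have
\begin{equation}\label{ek}
e_k\le2\sum_l\big(\sup\nolimits_{I_l}e_k\big)(f_{l-1}+f_l+f_{l+1})=:\sum_{l=1}^qc_{kl}f_l,\qquad c_{kl}\ge0,\qquad\sum_lc_{kl}\le24\eta^2 .
\end{equation}
For a pair of nodes $b=(a,a')$, put $\Psi_b(p_i):=\psi_a(x_i)\psi_{a'}(y_i)$. For a cell $W=I_k\times I_l$, define the SOS polynomials
\begin{gather*}
F_{W,i}:=\sum_{b\in W}\Psi_b(p_i)=f_k(x_i)f_l(y_i),\qquad T_W:=\sum_{i=1}^nF_{W,i},\\
R_W:=\sum_{i=1}^n\sum_{b\in W}\|p_i-b\|^2\Psi_b(p_i)=\sum_{i=1}^n\big(e_k(x_i)f_l(y_i)+f_k(x_i)e_l(y_i)\big).
\end{gather*}
By~\eqref{prod} and~\eqref{ek}, there are certificates of degree at most $12D$ for
\begin{equation}\label{basic}
F_{W,i}\preceq1,\qquad (1-\tfrac1D)^2n\preceq\sum_WT_W,\qquad R_W\preceq\sum_{W'}c_{WW'}T_{W'},
\end{equation}
where $c_{WW'}\ge0$ and $\sum_{W'}c_{WW'}\le48\eta^2$.

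\medskip\noindent\emph{A pigeonhole inequality.}
We claim that
\begin{equation}\label{key}
T_W^m\preceq M^m\sum_{j=1}^M\frac{T_W^j}{j!}+\frac{2m}{\varepsilon^2\delta^2}\,R_WT_W^{m-1}.
\end{equation}
Expand $T_W^m$ as the sum of the SOS terms $\prod_{h=1}^m\Psi_{b_h}(p_{i_h})$, over all $i_1,\dots,i_m\in[n]$ and all pairs of nodes $b_1,\dots,b_m\in W$. Let $U=\{i_1,\dots,i_m\}$. There are two kinds of terms.
\begin{itemize}
\item $|U|=j\le M$. Summing over $b_1,\dots,b_m$ gives $\prod_hF_{W,i_h}\preceq\prod_{i\in U}F_{W,i}$, by~\eqref{basic}. Each $U$ arises from at most $M^m$ index sequences. Moreover, $T_W^j/j!-\sum_{|U|=j}\prod_{i\in U}F_{W,i}$ is SOS. These terms are thus covered by the first summand in~\eqref{key}.

\item $|U|>M$. By the definition of $M$, there are positions $h,h'$ with $i_h\ne i_{h'}$ and $\|b_h-b_{h'}\|<(1-\varepsilon)\delta$. Then
\[
\delta^2\preceq\|p_{i_h}-p_{i_{h'}}\|^2\preceq\frac{\|b_h-b_{h'}\|^2}{1-\varepsilon}+\frac2\varepsilon\big(\|p_{i_h}-b_h\|^2+\|p_{i_{h'}}-b_{h'}\|^2\big).
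\]
The first relation is a generator. The second holds pointwise by convexity, and a nonnegative quadratic is SOS. Consequently
\begin{equation}\label{bad}
1\preceq\frac2{\varepsilon^2\delta^2}\sum_{h=1}^m\|p_{i_h}-b_h\|^2 .
\end{equation}
Multiply~\eqref{bad} by the corresponding term and sum over all terms of this kind. Extending the sum on the right to all terms adds only SOS polynomials, and produces the second summand in~\eqref{key}.
\end{itemize}

\noindent\emph{Conclusion.}
Let $L$ be a feasible functional, and put $\tau:=\max_WL(T_W^m)^{1/m}$. For $1\le j\le m$ and $\tau'>\tau$, the polynomial $j(z/\tau')^m+m-j-m(z/\tau')^j$ is nonnegative on $[0,\infty)$. It therefore becomes SOS upon substituting $z=T_W$, and we deduce that $L(T_W^j)\le\tau^j$. Next, the identity
\[
A^m+(m-1)B^m-mAB^{m-1}=(A-B)^2\sum_{j=0}^{m-2}(j+1)A^{m-2-j}B^j,
\]
with $A=T_{W'}$ and $B=T_W$, shows that $L(T_{W'}T_W^{m-1})\le\tau^m$. By~\eqref{basic}, it follows that $L(R_WT_W^{m-1})\le48\eta^2\tau^m$.

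Apply $L$ to~\eqref{key} for a cell attaining $\tau$. Since $96m\eta^2\le\frac12\varepsilon^2\delta^2$, we obtain
\begin{equation}\label{tau}
\tau^m\le2M^m\sum_{j=0}^M\frac{\tau^j}{j!}.
\end{equation}
If $\tau>M$, the last sum is at most $(\tau/M)^Me^M$, so $(\tau/M)^{m-M}\le2e^M\le e^{2M}$. Hence $\tau\le e^\varepsilon M$ in all cases. By~\eqref{basic},
\[
(1-\varepsilon)^2n\le\sum_WL(T_W)\le e^\varepsilon q^2M,
\]
and~\eqref{cap} completes the proof.
\end{proof}

The following proposition is our main result. Proposition~3 of~\cite{kha} concerns the case $r=1$ for the domains $\Obox_n$ and $\Obnd_n$.

\begin{proposition}\label{prop:sdp}
There is an absolute constant $C$ such that the following statements hold.
\begin{itemize}
\item[(i)] For each of the four domains, all $n\ge2$ and all $r\ge1$,
\[
\max\Big\{\frac1n,\frac1{4(r+1)^2}\Big\}\le\CH_{2r}(\Omega_n)\le\Las_r(\Omega_n)\le C\Big(\frac1n+\frac1{r^2}\Big).
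\]
\item[(ii)] If $r\ge\sqrt n$, then
\[
\Las_r(\Omega_n)\le\frac2{\sqrt3\,n}\Big(1+Cn^{-1/2}+C\big(n/r^2\big)^{1/12}\Big).
\]
In particular, $\Las_r(\Omega_n)/\gamma_n\to1$ when $n\to\infty$ and $r/\sqrt n\to\infty$.
\item[(iii)] With order constraints, the lower bounds of Proposition~\ref{prop:single} have the sharp constant:
\[
\frac1{(r+1)^2}\le\limsup_{n\to\infty}4\,\Las_r(\Ocomb_n)\le\limsup_{n\to\infty}\Las_r(\Oord_n)\le\frac{1+Cr^{-1/4}}{r^2}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
The lower bounds follow from~\eqref{chain} and Proposition~\ref{prop:single}. For $0<\varepsilon\le\frac12$, define $\delta_0>0$ by
\[
\delta_0^2:=\frac{2(1+C_1\varepsilon)}{\sqrt3\,n}+\frac{C_1^2}{\varepsilon^{11}r^2}.
\]
By Lemma~\ref{lem:count}, $\gamma=\delta^2$ is infeasible on $\Obox_n$ for every $\delta\in(\delta_0,\varepsilon]$. By monotonicity and~\eqref{chain},
\begin{equation}\label{d0}
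\delta_0<\varepsilon\quad\Longrightarrow\quad\Las_r(\Omega_n)\le\delta_0^2 .
\end{equation}

\noindent\textbf{Part~$(i)$.}
Take $\varepsilon=\frac12$. Either~\eqref{d0} applies, or $\Las_r(\Omega_n)\le2\le8\delta_0^2$.

\medskip\noindent\textbf{Part~$(ii)$.}
Take $\varepsilon=C_2(n^{-1/2}+(n/r^2)^{1/12})$ for a large constant $C_2$. If $\varepsilon>\frac12$, the claim follows from Part~$(i)$ after enlarging $C$. Otherwise, $\varepsilon^{12}\ge n/r^2$ gives $\delta_0^2\le\frac2{\sqrt3\,n}(1+(C_1+C_1^2)\varepsilon)$. For large $C_2$ this is less than $C_2^2/n\le\varepsilon^2$, so~\eqref{d0} applies.

\medskip\noindent\textbf{Part~$(iii)$.}
Restricting to the first $n_y$ points and rescaling gives
\begin{equation}\label{restrict}
4\,\Las_r(\Ocomb_n)\le\Las_r(\Oord_{n_y}),\qquad n\ge5 .
\end{equation}
It remains to prove the last inequality, for which we may assume $r\ge4$. Suppose that $\gamma>0$ is feasible on $\Oord_n$ for infinitely many $n$, with functionals $L_n$.

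We first reduce to two variables. For any coordinate $z$ we have $1-z^2=2z(1-z)+(1-z)^2$. Hence
\begin{equation}\label{contract}
L_n(z^2f^2)\le L_n(f^2)\qquad\text{if }\deg f\le r-1 .
\end{equation}
Together with the Cauchy--Schwarz inequality, this bounds all moments of $L_n$ by one in absolute value. Adding the two order generators of a pair $i<j$ gives $0\le L_n((x_j-x_i)^2)\le L_n(x_j-x_i)$. We may therefore choose a block $B$ satisfying~\eqref{block}, and define $\Lambda_n$ by~\eqref{avg}. Repeated use of~\eqref{contract} gives $L_n((x_j-x_i)^2f^2)\le1/k$ for $i,j\in B$ and every monomial $f$ of degree at most $r-1$. By Cauchy--Schwarz, this quantity is $O(1/k)$ for every fixed polynomial $f(y_i,y_j)$ of degree at most $r-1$. Finally,~\eqref{almost} holds for $\deg\phi\le r$, because $\phi(y_i)^2\preceq\max_{[0,1]}\phi^2$.

It follows that a subsequence of $\Lambda_n$ converges to a functional $\Lambda$ with $\Lambda(1)=1$ that is nonnegative on
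\begin{itemize}
\item PSD kernels of degree at most $r$;
\item SOS multiples of $1$, $s(1-s)$, $t(1-t)$ and $(s-t)^2-\gamma$, of total degree at most $2r$.
\end{itemize}
Let $m=\lfloor r/2\rfloor$, $\theta=m^{-1/4}$ and $\ell=\sqrt{(1-\theta)m(m+1)}$. Change variables affinely so that $[0,1]$ becomes $[-\ell,\ell]$. This turns $\gamma$ into $4\ell^2\gamma$. On polynomials of total degree at most $r$, consider the seminorm $\|f\|:=\Lambda(f^2)^{1/2}$. The total degree of $G_m$ is at most $r-2$, and the right-hand side of~\eqref{ident} is a PSD kernel of degree at most $2m\le r$. Therefore
\begin{equation}\label{norms}
2\ell\sqrt\gamma\,\|G_m\|\le\|(s-t)G_m\|\le\|G_m+(m+1)\xi_m\|\le\|G_m\|+(m+1)\|\xi_m\| .
\end{equation}

To compare the last two terms, write $G_m=\sum_{a=1}^m\phi_a(s)\phi_a(t)$ and put
\[
Q(s):=\sum_a\phi_a(s)^2=G_m(s,s)=P_{m+1}(s)^2+\big(m(m+1)-s^2\big)P_m(s)^2 .
\]
Then
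\[
mG_m^2-Q(s)Q(t)=m\sum_{a\ne b}(\phi_a\phi_b)(s)\,(\phi_a\phi_b)(t)+\sum_{a<b}(\phi_a^2-\phi_b^2)(s)\,(\phi_a^2-\phi_b^2)(t)
\]
is a PSD kernel of degree at most $r$. Thus $m\|G_m\|^2\ge\Lambda(Q(s)Q(t))$. On $[-\ell,\ell]$ we have $Q\ge\theta m(m+1)P_m^2$. Also, $Q$ is at least a positive constant there, because $P_m$ and $P_{m+1}$ have no common zero. Applying the product rule~\eqref{prod} on $[-\ell,\ell]$ to these two inequalities gives
\[
\sqrt m\,\|G_m\|\ge\theta m(m+1)\|\xi_m\|,\qquad\|G_m\|>0 .
\]
Substituting in~\eqref{norms} yields $2\ell\sqrt\gamma\le1+1/(\theta\sqrt m)=1+\theta$. Hence
\[
\gamma\le\frac{(1+\theta)^2}{4(1-\theta)m(m+1)}=\frac{1+O(r^{-1/4})}{r^2}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:lift}
One can instead treat $\gamma$ as a polynomial variable, add $\gamma$ to the generators, and maximize $L(\gamma)$. The resulting bound lies between $\Las_r$ and $2$. It is still $O(1/n+1/r^2)$, and it is still asymptotic to $\gamma_n$ when $n\to\infty$ and $r/\sqrt n\to\infty$.

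To see this, it suffices to obtain the conclusion of Lemma~\ref{lem:count} from the hypotheses $L(\gamma)\ge(1+\varepsilon)\delta^2$ and $r\ge C(\varepsilon)/\delta$. If the conclusion fails, discard points so that it still fails and $n=O(\delta^{-2})$. The right-hand side of~\eqref{key} now gains the term $(\delta^2-\gamma)S/(\varepsilon\delta^2)$. Here $S$ is the sum of the terms with $|U|>M$, so $S$ is SOS and $S\preceq T_W^m\preceq n^m$. Following the reweighting idea of~\cite{bks}, replace $L$ by $L'(f):=L(\gamma^{2h}f)/L(\gamma^{2h})$. Univariate certificates give $(\delta^2-\gamma)\gamma^{2h}\preceq\delta^{4h+2}$ and $L(\gamma^{2h})\ge L(\gamma)^{2h}$. Hence the value of $L'$ on the new term is at most $n^m\varepsilon^{-1}(1+\varepsilon)^{-2h}$. This is at most one for some $h=O_\varepsilon(\log(1/\delta))$, and is then absorbed by the term $j=0$ in~\eqref{tau}. The argument needs only $r\ge6Dm+h+1$.
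\end{remark}

\section{LP versus SDP relaxations}\label{sec:comp}

\paragraph{Higher-level RLT.}
The LP counterpart of Problem~\eqref{Las} is the RLT relaxation of degree $d\ge2$~\cite{st}. It requires $L$ to be nonnegative on all polynomials of degree at most $d$ of the form $\Pi$ or $\Pi\cdot(g_{ij}-\gamma)$, where $\Pi$ is a product of slacks of the linear inequalities defining $\Omega_n$. Denote the resulting bound by ${\rm RLT}_d(\Omega_n)$.

\paragraph{Quadratic relaxations with order constraints.}
Problems (MTord), (SDPord) and (SDPcomb) were left unsolved in~\cite{kha}. With $D_{ij}:=Y_{ii}-2Y_{ij}+Y_{jj}$, the first two maximize $\gamma$ subject to
\[
x_j-x_i+D_{ij}\ge\gamma\quad(i<j),\qquad Y_{ii}\le y_i\quad(i\in[n]),\qquad0\le x_1\le\dots\le x_n\le1 .
\]
Problem (SDPord) also requires $Y-yy^T$ to be positive semidefinite. Problem (MTord) instead imposes the clique inequalities
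\[
\alpha\sum_{i\in S}y_i-\sum_{i<j\in S}Y_{ij}\le\frac{\alpha(\alpha+1)}2,\qquad S\subseteq[n],\quad\alpha\in\{1,\dots,|S|-2\}.
\]

\begin{proposition}\label{prop:comp}
The following statements hold, with asymptotics as $n\to\infty$.
\begin{itemize}
\item[(i)] ${\rm RLT}_d(\Omega_n)\ge\frac1{27(d+1)}$ for all $n,d\ge2$.
\item[(ii)] The optimal value of (MTord) is $\frac12+\sqrt{\frac2{3n}}+O(\frac1n)$.
\item[(iii)] For $n\ge3$, the optimal value of (SDPord) lies between $\frac12+\frac1{\sqrt{2n}}$ and $\frac12+\frac\pi{4\sqrt n}+O(\frac1n)$.
\item[(iv)] The optimal value of (SDPcomb) is $\frac18+\Theta(n^{-1/2})$.
\end{itemize}
\end{proposition}

\begin{proof}
\textbf{Part~$(i)$.}
Let $x=0$, let the $y_i/\bar y_i$ be independent ${\rm Beta}(d+1,d+1)$ variables, and let $L$ be the expectation. Clearly $L(\Pi)\ge0$. If $\Pi$ does not vanish almost surely, reweight the distribution by $\Pi$. The $y_i/\bar y_i$ remain independent, with distributions ${\rm Beta}(a,b)$ where $a,b\ge d+1$ and $a+b\le3d+2$. Each has variance $\frac{ab}{(a+b)^2(a+b+1)}\ge\frac2{27(d+1)}$. Since $\bar y_i\ge\frac12$, we get $L(\Pi g_{ij})\ge\frac{L(\Pi)}{27(d+1)}$.

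\medskip\noindent\textbf{Part~$(ii)$.}
Let $w\in\R^k$ be a probability vector such that
\begin{equation}\label{window}
\sum_{1\le i<j\le k}w_iw_jD_{a+i,a+j}\le\tfrac14,\qquad a=0,\dots,n-k .
\end{equation}
Averaging over $a$, and using $\sum_a(x_{a+j}-x_{a+i})\le j-i$, gives
\begin{equation}\label{wbound}
\gamma\Big(1-\sum_iw_i^2\Big)\le\frac12+\frac{\sum_{i,j}w_iw_j|i-j|}{n-k+1}.
\end{equation}
For odd $k\ge3$, the clique inequality with $\alpha=(k-1)/2$ implies~\eqref{window} for uniform $w$. The two sums in~\eqref{wbound} are then $1/k$ and $(k^2-1)/(3k)$. Taking $k=\sqrt{3n/2}+O(1)$ gives the upper bound.

Conversely, let $\gamma=\frac12+\sqrt{2/(3n)}$, $x_i=i/n$ and $y_i=Y_{ii}=\frac12$. Choose $Y_{ij}$ so that $D_{ij}=\gamma-|i-j|/n$. For $|S|=k$, the clique inequality reads $\sum_{i<j\in S}D_{ij}\le\binom k2+\alpha(\alpha+1-k)$, and its right-hand side is at least $(k^2-1)/4$. It is satisfied because
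\[
\sum_{i<j\in S}D_{ij}\le\binom k2\Big(\gamma-\frac{k+1}{3n}\Big)\le\binom k2\Big(\frac12+\frac1{2k}\Big)=\frac{k^2-1}4,
\]
where we used $\frac1{2k}+\frac k{3n}\ge\sqrt{2/(3n)}$.

\medskip\noindent\textbf{Part~$(iii)$.}
Now~\eqref{window} holds for every $w$. Indeed, after shifting $w$ and padding it with zeros, the left-hand side is $\sum_iw_iY_{ii}-w^TYw\le w^Ty-(w^Ty)^2\le\frac14$. Take $w_i$ proportional to $\sin(\pi i/k)$. As Riemann sums for the density $\frac\pi2\sin\pi t$ on $[0,1]$, the two sums in~\eqref{wbound} are $\frac{\pi^2}{8k}+O(k^{-2})$ and $\frac k4+O(1)$. Taking $k=\frac\pi2\sqrt n+O(1)$ gives the upper bound.

For the lower bound, let $k=\lceil\sqrt{n/2}\,\rceil$, $x_i=i/n$, $y_i=Y_{ii}=\frac12$, and
\[
Y_{ij}=\frac14-\frac{\max\{k-|i-j|,0\}}{4k(k-1)},\qquad i\ne j .
\]
The matrix $Y-yy^T$ is diagonally dominant, and hence positive semidefinite. Moreover,
\[
x_j-x_i+D_{ij}\ge\frac12+\min\Big\{\frac kn,\frac1{2(k-1)}\Big\}\ge\frac12+\frac1{\sqrt{2n}},\qquad i<j .
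\]

\noindent\textbf{Part~$(iv)$.}
By Part~$(iii)$, it suffices to show that~\eqref{restrict} is an equality for $r=1$ whenever $\Las_1(\Oord_{n_y})\le1$. Take a feasible functional on $\Oord_{n_y}$ and halve all coordinates. For $j>n_y$, set $x_j=0$ and let $y_j$ be an independent fair bit. The product functional is nonnegative on squares of affine functions and on the domain generators. It also satisfies $L(g_{ij})\ge\frac14$ whenever $j>n_y$, as required.
\end{proof}

\section{Key takeaways}

The weakness of the relaxations in~\cite{kha} persists in every fixed degree. For the combined formulation, Proposition~\ref{prop:single} gives the exact level at which single-row convexification stalls. By Propositions~\ref{prop:multi} and~\ref{prop:sdp}, convexifying any fixed number of constraints at a time in degree $d$ gives a bound of order $1/n+1/d^2$. The SDP hierarchy attains this order, and it becomes asymptotically exact once $r$ grows faster than $\sqrt n$. The symmetry-breaking constraints change these bounds by at most a constant factor.

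For large $n$, the comparison between LP and SDP bounds is the reverse of the one observed for the best relaxations with $n\le30$ in~\cite{kha}. The value of (SDPcomb) tends to $1/8$, whereas the best LP bound of~\cite{kha} tends to $1/6$. Since $\pi/4<\sqrt{2/3}$, Problem (SDPord) eventually beats even the LP with all clique inequalities. In higher degree, a bounded relative gap requires degree $\Theta(\sqrt n)$ for the SDP hierarchy, but degree $\Omega(n)$ for RLT.

We have not determined the sharp constant without order constraints, the coefficient of $n^{-1/2}$ for (SDPord), or the sharp dependence on $k$ in Proposition~\ref{prop:multi}. In particular, if products of several non-overlapping constraints are added to Problem~\eqref{Las}, then Proposition~\ref{prop:multi} with $k=r$ and Proposition~\ref{prop:sdp} only place the required order between $\Omega(n^{1/3})$ and $O(\sqrt n)$.

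\begin{footnotesize}
\begin{thebibliography}{99}
\bibitem{ans} K.~M. Anstreicher. Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming. \emph{J. Global Optim.}, 43:471--484, 2009.
\bibitem{bks} B.~Barak, J.~Kelner, and D.~Steurer. Rounding sum-of-squares relaxations. In \emph{Proc. STOC}, 2014.
\bibitem{ce} H.~Cohn and N.~Elkies. New upper bounds on sphere packings I. \emph{Ann. of Math.}, 157:689--714, 2003.
\bibitem{cs} H.~Cohn and A.~Salmon. Sphere packing bounds via rescaling. arXiv:2108.10936, 2021.
\bibitem{dlv} D.~de Laat and F.~Vallentin. A semidefinite programming hierarchy for packing problems in discrete geometry. \emph{Math. Program.}, 151:529--553, 2015.
\bibitem{grig} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.}, 259:613--622, 2001.
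\bibitem{hl} C.~Hojny and L.~Liberti. A computational comparison of handling distance constraints in MINLP. arXiv:2605.02305, 2026.
\bibitem{kmn} A.~R. Karlin, C.~Mathieu, and C.~T. Nguyen. Integrality gaps of linear and semi-definite programming relaxations for knapsack. In \emph{Proc. IPCO}, 2011.
\bibitem{kha} A.~Khajavirad. The circle packing problem: a theoretical comparison of various convexification techniques. arXiv:2404.03091, 2024.
\bibitem{las} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 11:796--817, 2001.
\bibitem{ls} M.~Laurent and L.~Slot. An effective version of Schm\"udgen's Positivstellensatz for the hypercube. \emph{Optim. Lett.}, 17:515--530, 2023.
\bibitem{logan} B.~F. Logan. Extremal problems for positive-definite bandlimited functions. II. Eventually negative functions. \emph{SIAM J. Math. Anal.}, 14:253--257, 1983.
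\bibitem{oler} N.~Oler. An inequality in the geometry of numbers. \emph{Acta Math.}, 105:19--48, 1961.
\bibitem{prouhet} E.~Prouhet. M\'emoire sur quelques relations entre les puissances des nombres. \emph{C. R. Acad. Sci. Paris}, 33:225, 1851.
\bibitem{st} H.~D. Sherali and C.~H. Tuncbilek. A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique. \emph{J. Global Optim.}, 2:101--112, 1992.
\bibitem{szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.
\end{thebibliography}
\end{footnotesize}

\end{document}
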